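# Globally Minimax Rules Under Zero-One Loss Without a Monotone Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter $\theta\in[-d,d]$ is estimated from one observation $Z=\theta+V$, with unit loss when the error exceeds a tolerance $e<d$. Kamberova and Mintz showed that a monotone rule is globally minimax if the noise is $2e$-MLR. For continuous positive densities, we replace this hypothesis by a necessary and sufficient one: a single-crossing condition at $\lceil d/e\rceil-1$ computable points. Student $t$ noise violates the condition whenever $d>2e$. For $t$ noise with at least one degree of freedom, and for all $d>e$, we prove that an admissible minimax rule exists, and that every such rule is nonrandomized and consists of three monotone pieces. For the same distributions and $2e<d\le 3e$, we determine the minimax risk and a minimax rule exactly. This settles the Cauchy problem for which Kamberova and Mintz obtained bounds. For Cauchy noise and fixed $e$, we also find the minimax risk up to $O(d^{-3})$.

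*Key words and phrases:* minimax, restricted location parameter, zero-one loss, fixed-width confidence interval, nonmonotone rules, Student distribution.

## 1 Introduction

We study how to place a confidence interval of length $2e$ for a bounded location parameter so that its least coverage probability is as large as possible. Our concern is noise whose likelihood ratio is not monotone.

**Definition 1.1 (The problem $\mathbf P(F,d,L_e)$):** Let $d>e>0$, $\Omega=[-d,d]$ and $\mathcal A=[-(d-e),d-e]$. We observe $Z=\theta+V$, where $\theta\in\Omega$ and $V\sim F$. *Throughout, $F$ has a continuous, everywhere positive density $f$.* A rule $\delta$ is a Markov kernel $\delta(da\mid z)$ from $\mathbb R$ to $\mathcal A$, and its risk is $R(\delta,\theta)=P_\theta[\,|\delta-\theta|>e\,]$. We put $c^*=\inf_\delta\sup_{\theta\in\Omega}R(\delta,\theta)$ and call a rule attaining $c^*$ *globally minimax*.

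**Definition 1.2 (The log-likelihood ratio):** Let $\lambda(y)=\log f(y-e)-\log f(y+e)$. The distribution $F$ is *$2e$-MLR* if $\lambda$ is nondecreasing.

Under a monotone likelihood ratio (MLR), attention can be confined to monotone rules: Karlin and Rubin (1956); Brown, Cohen and Strawderman (1976). Zeytinoglu and Mintz (1984) solved $\mathbf P(F,d,L_e)$ for symmetric MLR densities.

The work closest to ours is Kamberova and Mintz (1999). Their main result, Theorem 2.1, gives a piecewise-linear globally minimax rule for $2e$-MLR densities. It assumes convex support in place of our continuity and positivity. For Cauchy noise with $d=3e$, they bounded $c^*$ from above by constructing a nonmonotone rule. Their lower bound comes from a discrete-parameter problem of the kind treated by McKendall and Mintz (1990).

More recently, Bartroff and Chakraborty (2025), extending a method of Asparouhov and Lorden, computed fixed-width intervals that are optimal among nondecreasing grid-valued intervals. Abrams et al. (2010) and Gupta et al. (2023) treat an unrestricted location parameter, and Evans, Hansen and Stark (2005) minimize expected length. These results do not cover global minimaxity in $\mathbf P(F,d,L_e)$ when $F$ is not $2e$-MLR.

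We make three contributions.

1. For every $d/e>1$, Theorem 2.1 characterizes the continuous positive densities for which a monotone rule is globally minimax.
2. For a class of heavy-tailed distributions containing every Student $t_\nu$ with $\nu\ge1$, and again for every $d/e>1$, Theorem 3.1 gives a nonrandomized admissible minimax rule and the shape of all admissible minimax rules.
3. For these Student distributions and $2e<d\le3e$, Theorem 3.2 gives the exact solution. For Cauchy noise and every $d/e>1$, Theorem 3.3 gives explicit bounds on $c^*$, which differ by $O(d^{-3})$ for fixed $e$.

Section 2 treats monotone rules and Section 3 nonmonotone rules. Section 4 summarizes the results and states what remains open.

We shall regard each event $\{\delta>a\}$ as a test of $a-e$ against $a+e$, with size and power
$$\alpha(a)=P_{a-e}[\delta>a],\qquad \beta(a)=P_{a+e}[\delta>a].$$

**Observation 1.1** (i) A rule has maximum risk at most $c$ if and only if
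$$\beta(\theta-e)-\alpha(\theta+e)=P_\theta[\theta-e<\delta\le\theta+e]\ \ge\ 1-c,\qquad -d\le\theta<d. \tag{1.1}$$
(ii) The value $c^*$ is unchanged if only nonrandomized rules are allowed.

*Proof.* (i) Translation is continuous in $L^1$, so the left side of (1.1) is the right-hand limit of $1-R(\delta,\cdot)$ at $\theta$. It is also at most $1-R(\delta,\theta)$. In the same way, $R(\delta,d)$ is at most the left-hand limit of the risk at $d$.

(ii) We purify in the manner of Dvoretzky, Wald and Wolfowitz (1951). Partition $\mathbb R$ into intervals of length $h$. On each interval, use a nonrandomized rule whose law under the uniform distribution is the average of $\delta(\cdot\mid z)$ over that interval. The risk at $\theta$ changes by at most the $L^1$ distance between $f(\cdot-\theta)$ and its piecewise average. This distance tends to zero with $h$, uniformly in $\theta$. ∎

## 2 Monotone Minimax Rules

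Let $N=\lceil d/e\rceil$, $\theta_k=-d+2ke$ and $a_k=\theta_k-e$. With $y_0=-\infty$ and $y_N=+\infty$, the risk equation of Kamberova and Mintz takes the form
$$F(y_{k+1}+e)-F(y_k-e)=1-M,\qquad k=0,\dots,N-1. \tag{2.1}$$

**Observation 2.1** The system (2.1) has a unique solution $(M,y_1,\dots,y_{N-1})$. It satisfies $y_1<\dots<y_{N-1}$ and $F(e)-F(-e)<1-M$.

*Proof.* Let $T(v)=F(F^{-1}(v)-2e)$ on $[0,1]$, and $T(v)=v$ for $v>1$. In terms of $v_k=F(y_k+e)$, the system reads $v_0=0$, $v_{k+1}=1-M+T(v_k)$, $v_N=1$. The $N$th iterate is continuous and strictly decreasing in $M$, exceeds 1 at $M=0$, and vanishes at $M=1$. This gives existence and uniqueness. Since $v_0<v_1$ and $T$ is strictly increasing, the $v_k$ increase strictly. For the last claim, apply (2.1) with $y_k\le0\le y_{k+1}$. ∎

**Definition 2.1 (The rule $\delta_m$):** For $-(d-e)\le a<d-e$ with $a\in[a_k,a_{k+1})$, let $\delta_m(z)>a$ if and only if $z>a+y_k$.

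When $d/e$ is an integer, $\delta_m$ is the piecewise-linear almost-equalizer rule of Kamberova and Mintz. For every $d/e$, its maximum risk is at most $M$, by (1.1) and (2.1).

**Definition 2.2 (The crossing condition):** We say that the *crossing condition* holds if
$$\big(\lambda(y)-\lambda(y_k)\big)(y-y_k)\ge0\qquad\text{for all } y\in\mathbb R,\quad k=1,\dots,N-1. \tag{2.2}$$
It holds *strictly* if equality occurs only at $y=y_k$.

Every $2e$-MLR distribution satisfies (2.2).

**Theorem 2.1** Let $f$ be continuous and positive, and let $d>e>0$. The following are equivalent:

(a) some nonrandomized nondecreasing rule is globally minimax;

(b) $\delta_m$ is globally minimax and $c^*=M$;

(c) the crossing condition holds.

If they hold and $d/e$ is an integer, then $\delta_m$ is Bayes. If, in addition, (2.2) holds strictly, then $\delta_m$ is admissible.

*Proof.* Put $\bar\alpha_k=1-F(y_k+e)$ and $\bar\beta_k=1-F(y_k-e)$. Then $\bar\beta_0=1$, $\bar\alpha_N=0$ and $\bar\beta_k-\bar\alpha_{k+1}=1-M$.

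*Step 1: a lower bound.* Suppose that a rule satisfies
$$\alpha(a_k)\le\bar\alpha_k\ \Longrightarrow\ \beta(a_k)\le\bar\beta_k,\qquad k=1,\dots,N-1. \tag{2.3}$$
If its maximum risk were less than $M$, then (1.1) at $\theta_k$ would give $\alpha(a_{k+1})<\beta(a_k)-(1-M)$ for $0\le k<N$. Starting from $\beta(a_0)=1$, induction would yield $\alpha(a_N)<\bar\alpha_N=0$. So its maximum risk is at least $M$.

A nonrandomized nondecreasing rule satisfies (2.3), because $\{\delta>a_k\}$ is a half-line. Hence (a) and (b) are equivalent. Under (2.2), every rule satisfies (2.3), by the Neyman–Pearson lemma. Hence (c) implies (b).

*Step 2: locating a violation.* Suppose that (c) fails. We shall show that $c^*<M$. We may take $d=Ne$, since (2.1) depends on $d$ only through $N$, and truncating a rule to $\mathcal A$ does not increase its risk on $\Omega$.

If, for every $k$, we had $\lambda\le\lambda(y_k)$ on $(y_{k-1},y_k)$ and $\lambda\ge\lambda(y_k)$ on $(y_k,y_{k+1})$, then (2.2) would follow. So one of these inequalities fails. Replacing $f(x)$ by $f(-x)$ interchanges the two types and preserves $M$ and $c^*$. We may therefore assume that, for some $k\in\{1,\dots,N-1\}$ and some $y^*$,
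$$y_k<y^*<y_{k+1},\qquad \lambda(y^*)<\lambda(y_k).$$
Let $I_\pm=\int_{y_k}^{y^*}\exp(\kappa y)f(y\pm e)\,dy$. As $\kappa\to\infty$, $I_-/I_+\to\exp\lambda(y^*)$. Thus we can fix $\kappa>0$ and $\xi$ with
$$I_-/f(y_k-e)<\xi<I_+/f(y_k+e). \tag{2.4}$$

*Step 3: a better rule.* For $a\in[a_k,a_{k+1})$, put
$$G(z,a)=\mathbf 1\{z>a+y_k-\varepsilon\xi\exp(\kappa a)\}\,\big[1-\varepsilon\exp(\kappa z)\mathbf 1\{z\le a+y^*\}\big].$$
For $a\in[a_j,a_{j+1})$ with $j\ne k$, put $G(z,a)=\mathbf 1\{z>a+y_j\}$.

For small $\varepsilon>0$, both factors in the display lie in $[0,1]$ and are nonincreasing and right-continuous in $a$. Monotonicity across the intervals follows from the strict inequalities
$$y_{k-1}<y_k-\varepsilon\xi\exp(\kappa a_{k+1}),\qquad y^*<y_{k+1},\qquad y_j<y_{j+1}. \tag{2.5}$$
So $G(z,a)=P[\delta>a\mid Z=z]$ for some rule $\delta$. Uniformly in $a\in[a_k,a_{k+1})$,
$$\begin{aligned}\beta(a)&=\bar\beta_k+\varepsilon\exp(\kappa a)\,[\xi f(y_k-e)-I_-]+o(\varepsilon),\\ \alpha(a)&=\bar\alpha_k+\varepsilon\exp(\kappa a)\,[\xi f(y_k+e)-I_+]+o(\varepsilon).\end{aligned}$$
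By (2.4), we can fix $\varepsilon$ and $\eta>0$ so that the left side of (1.1) is at least $1-M+\eta$ on $[\theta_{k-1},\theta_{k+1})$.

Now recompute the $y_j$, $j\ne k$, from the equations (2.1) with indices other than $k-1$ and $k$, using some $M'<M$ in place of $M$. These $y_j$ depend continuously on $M'$. For $M'$ close to $M$, the inequalities (2.5) persist. The left side of (1.1) is then at least $1-M+\eta/2$ on $[\theta_{k-1},\theta_{k+1})$, and equals $1-M'$ elsewhere. Thus $c^*<M$, and (b) implies (c).

*Step 4: the Bayes property.* Let $d=Ne$ and assume (c). As in Zeytinoglu and Mintz (1984), take a prior density with constant value $\rho_k$ on $[\theta_k,\theta_{k+1})$. Choose $\rho_k=\rho_{k-1}\exp(-\lambda(y_k))$. For $a\in(a_k,a_{k+1})$, the derivative of the posterior probability of $[a-e,a+e]$ has the sign of $\lambda(z-a)-\lambda(y_k)$. Hence $\delta_m(z)$ maximizes this probability. Under strict crossing it is the only maximizer, so $\delta_m$ is the unique Bayes rule and is admissible. ∎

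**Example 2.1** Let $f(x)\propto\exp(-|x|)/(1+|x|)$, and let the tolerance be $e\ge2$. The odd function $\lambda$ increases on $[0,e]$ and then decreases to the limit $2e$, so $F$ is not $2e$-MLR. By symmetry, $y_{N-k}=-y_k$. Observation 2.1 gives
$$F(y_{N-1}-e)=M<2F(-e)\le F(\log2-e).$$
Thus $|y_k|<1$ for all $k$. Since $\lambda(1)=2+\log(1+2/e)<2e$, the crossing condition holds strictly, and $\delta_m$ is globally minimax for every $d>e$.

**Corollary 2.1** Let $f$ be even and strictly decreasing on $[0,\infty)$, with $\lambda(y)\to0$ as $y\to\infty$. Then a nonrandomized nondecreasing globally minimax rule exists if and only if $d\le2e$. In particular, this holds for every Student distribution.

*Proof.* The function $\lambda(y)$ has the sign of $y$, and $y_{N-k}=-y_k$. If $N=2$, then $y_1=0$ and (2.2) holds. If $N\ge3$, then $\lambda(y_{N-1})>0$ and (2.2) fails for large $y$. ∎

## 3 Nonmonotone Minimax Rules

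**Definition 3.1 (Redescending distributions):** We call $F$ *redescending* if $f$ is even and continuously differentiable, and the score $\chi=-f'/f$ is positive on $(0,\infty)$, strictly increasing on $[0,x_0]$ and strictly decreasing on $[x_0,\infty)$, for some $x_0>0$.

For such $F$ and $w>0$, consider $\lambda_w(y)=\log f(y-w)-\log f(y+w)$. This function is odd, and positive for $y>0$. Its derivative $\chi(y+w)-\chi(y-w)$ is positive on $[0,\max(w,x_0-w)]$, negative on $[x_0+w,\infty)$, and strictly decreasing in between. So there is $p_w>w$ such that $\lambda_w$ increases strictly on $[-p_w,p_w]$ and decreases strictly on each remaining half-line. We write $p=p_e$ and $z_0=d-e+p$.

**Definition 3.2 (The index $\omega$):** Let $K_s(z)=\{x:\lambda(x-s)\ge\lambda(z-s)\}$, and let
$$\omega=\sup_z P_0\big[K_{-e}(z)\,\triangle\,K_e(z)\big],$$
where $\triangle$ denotes symmetric difference.

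**Definition 3.3 (The family $\mathcal D$):** A rule belongs to $\mathcal D$ if it agrees almost everywhere with a nonrandomized rule $\delta$ such that:

(i) $\delta$ is nondecreasing on $[-z_0,z_0]$;

(ii) $\delta$ is nonincreasing on $(-\infty,-z_0)$ and on $(z_0,\infty)$;

(iii) $\delta(z')\le\delta(z)$ whenever $z'<-z_0$ and $z>z_0$.

**Theorem 3.1** Let $F$ be redescending, let $d>e>0$, and suppose that $\omega<1-M$. Then $\mathcal D$ contains an odd, admissible, globally minimax rule. Moreover, $\mathcal D$ contains every admissible rule with maximum risk less than $1-\omega$, and hence every admissible globally minimax rule.

The hypotheses hold for all $d>e>0$ when
$$f(x)\propto(\sigma^2+x^2)^{-(\nu+1)/2},\qquad \nu\ge1,\quad\sigma>0, \tag{3.1}$$
and in that case $p=\sqrt{\sigma^2+e^2}$.

The proof uses three lemmas. The first, together with Observation 2.1, proves the assertion about (3.1).

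**Lemma 3.1** The distribution (3.1) is redescending, with $p^2=\sigma^2+e^2$ and $\omega\le F(e)-F(-e)$.

*Proof.* Rescale so that $\sigma=1$. The score $(\nu+1)x/(1+x^2)$ has the required shape. Put $p^2=1+e^2$. Then $\lambda(y)$ is a strictly increasing function of $y/(y^2+p^2)$. So it peaks at $p$, and
$$\lambda(y')-\lambda(y)\ \text{ has the sign of }\ (y'-y)(p^2-yy'). \tag{3.2}$$
Since $p^2-(x\mp e)(z\mp e)=1-xz\pm e(x+z)$, we have, up to a null set,
$$K_{-e}(z)\,\triangle\,K_e(z)=\{x:|1-xz|<e|x+z|\}.$$
With $x=\tan\phi$, the condition becomes $|\cot(\phi+\arctan z)|<e$. It defines a subset of $(-\pi/2,\pi/2)$ of length $2\arctan e$. The density of $\arctan V$ is proportional to $\cos^{\nu-1}\phi$, which is nonincreasing in $|\phi|$. So the probability is at most $P[\,|V|\le e\,]$. ∎

Call a rule *efficient* if no rule has risk at most as large on all of $\Omega$ and a smaller value of $\int_\Omega R\,d\theta$. Admissible rules are efficient. The *graph* $\Gamma$ of a rule is the closed support of the measure $\Pi(dz,da)=dz\,\delta(da\mid z)$. The next lemma is modeled on the cyclical monotonicity argument of optimal transport: Gangbo and McCann (1996).

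**Lemma 3.2** Let $F$ be redescending and $\delta$ efficient. If $(z,a),(z',a')\in\Gamma$ and $a<a'$, then $z'\in K_s(z)$ for some $s\in[a,a']$.

*Proof.* Suppose not, and put $g(\theta)=\log f(z-\theta)-\log f(z'-\theta)$. Then
$$g(s+e)-g(s-e)=\lambda(z-s)-\lambda(z'-s)>0,\qquad a\le s\le a'. \tag{3.3}$$
Let $I=[a-e,a+e]$ and $I'=[a'-e,a'+e]$. We claim that $g(\theta)<g(\theta')$ whenever $\theta\in I\setminus I'$ and $\theta'\in I'\setminus I$. For such points $\theta<\theta'$, and (3.3) gives
$$g(\theta)<g(\theta+2e),\qquad g(\theta'-2e)<g(\theta'). \tag{3.4}$$

We have $g=\operatorname{sign}(z-z')\,\lambda_w(\cdot-m)$, where $m=(z+z')/2$ and $w=|z-z'|/2$. If $z>z'$ and $\theta\le m\le\theta'$, the claim follows from the sign of $g$. If $z<z'$, then (3.3) forces $m\notin[a-e,a'+e]$. So in all remaining cases, $\theta$ and $\theta'$ lie in one open half-line $H$ with endpoint $m$, and $g$ has exactly one turning point in $H$.

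Suppose that $g$ first increases and then decreases on $H$; the other case is the mirror image. Then $\theta+2e\in H$, because either $z>z'$ and $H=(m,\infty)$, or $z<z'$ and $H\supset[a-e,a'+e]$. If $\theta'\le\theta+2e$, strict unimodality and the first inequality in (3.4) give the claim. If $\theta'>\theta+2e$, the second inequality places $\theta'-2e$ before the turning point, so $g(\theta)<g(\theta'-2e)<g(\theta')$. This proves the claim.

Put $\mu=\sup_{I\setminus I'}\exp g$. By the claim,
$$[f(z-\theta)-\mu f(z'-\theta)]\,[\mathbf 1_{I'}(\theta)-\mathbf 1_I(\theta)]\ge0\qquad\text{for all }\theta. \tag{3.5}$$
The inequality is strict at all but finitely many points of $I\triangle I'\subset\Omega$.

Condition (3.3) and the inequality $a<a'$ persist for $(z,a)\in U$ and $(z',a')\in U'$, where $U$ and $U'$ are small disjoint compact neighborhoods of the given points. Both have positive finite $\Pi$-measure, and $\mu$ is continuous on $U\times U'$. Writing $\langle z,a\rangle$ for a unit point mass, define
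$$\Pi'=\Pi+\varepsilon\int_U\!\int_{U'}\Big[\langle z,a'\rangle-\langle z,a\rangle+\mu\big(\langle z',a\rangle-\langle z',a'\rangle\big)\Big]\,\Pi(dz',da')\,\Pi(dz,da).$$
For small $\varepsilon>0$, this is a nonnegative measure whose first marginal is Lebesgue measure, so it defines a rule. The gain in coverage at $\theta$ is $\varepsilon$ times the integral of the left side of (3.5) over $U\times U'$. This contradicts efficiency. ∎

**Lemma 3.3** Let $F$ be redescending, and let $\delta$ be efficient with maximum risk $c<1-\omega$. If $(z,a)\in\Gamma$ and $|z|\le z_0$, then $|z-a|\le p$.

*Proof.* By symmetry, it suffices to exclude $z-a>p$. Suppose that this inequality holds. Let $s_i=a+2ie$ and $t_i=s_i-e$, and let $k\ge1$ be the least index with $s_k\ge z-p$. Since $p>e$, we have $s_k<z+p$. Also $t_k<z-p+e\le d$, so $t_1,\dots,t_k\in[-d,d)$. Write $K_i=K_{s_i}(z)$ and $h_i(x)=f(x-t_i)/f(z-t_i)$. Then
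$$x\in K_i\iff h_{i+1}(x)\ge h_i(x).$$
We need three facts.

(A) For $s\le z-p$, the set $K_s(z)$ is an interval in $(s,z]$ with right endpoint $z$, and it shrinks as $s$ increases. This holds because the level $\lambda(z-s)$ is positive and increases with $s$.

(B) For $s\in[z-p,z+p]$, the set $K_s(z)$ grows with $s$. To see this, note that $\lambda(z-s)$ decreases in $s$ on this range. A point $x<z$ can belong to $K_s(z)$ only if $x-s<-p$, and from then on $\lambda(x-s)$ increases in $s$. For a point $x>z$, $\lambda(x-s)$ increases in $s$ while $x-s>p$, and membership is automatic once $x-s\le p$.

(C) $K_{k-1}\cap K_k=\{z\}$. Any other common point $x$ would satisfy $s_{k-1}<x<z$ and $x-s_k<-p$. Then $\lambda(z-s_k)\le\lambda(x-s_k)<0$, so $z<s_k$. The midpoint of $x$ and $z$ would thus lie in $[t_i,t_{i+1}]$ for $i=k-1$ or $i=k$. For that $i$ we get $h_i(x)\ge1\ge h_{i+1}(x)$, with at least one inequality strict. This contradicts $x\in K_i$.

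We now show that, for almost every $x$,
$$\sum_{i=1}^k h_i(x)\,\delta\big((s_{i-1},s_i]\mid x\big)\ \le\ \sum_{i=1}^k h_i(x)\,\mathbf 1\{x\in K_{i-1}\triangle K_i\}. \tag{3.6}$$
First let $x\in K_0$ and $x\ne z$. By (A) and (C), there is $i\le k$ such that $x$ belongs to $K_0,\dots,K_{i-1}$, does not belong to $K_i$, and belongs to no $K_j$ with $i\le j<k$. Then $h_i(x)=\max_{1\le j\le k}h_j(x)$, and (3.6) follows.

Next let $x\notin K_0$. For almost every $x$, the measure $\delta(\cdot\mid x)$ is carried by $\{a':(x,a')\in\Gamma\}$. By Lemma 3.2 and (A), it gives no mass to $(a,s_{k-1}]$. By Lemma 3.2, (A) and (B), it gives mass to $(s_{k-1},s_k]$ only if $x\in K_k$, in which case $x\in K_k\setminus K_{k-1}$. Again (3.6) follows.

Integrate (3.6), using (1.1) on the left and the definition of $\omega$ on the right. This gives
$$(1-c)\sum_{i=1}^k\frac1{f(z-t_i)}\ \le\ \omega\sum_{i=1}^k\frac1{f(z-t_i)},$$
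which contradicts $c<1-\omega$. ∎

*Proof of Theorem 3.1.* Let $\delta$ be efficient, with maximum risk less than $1-\omega$. Take $(z,a),(z',a')\in\Gamma$ with $a<a'$. Each of the following configurations would give $\lambda(z-s)>\lambda(z'-s)$ for all $s\in[a,a']$, contrary to Lemma 3.2:

- $-z_0\le z'<z\le z_0$, since Lemma 3.3 then gives $-p\le z'-s<z-s\le p$;
- $z_0<z<z'$ or $z<z'<-z_0$, since both arguments then lie in one half-line on which $\lambda$ decreases;
- $z'<-z_0$ and $z>z_0$, since then $\lambda(z-s)>0>\lambda(z'-s)$.

So $\Gamma$ is a monotone set over each of the three intervals in Definition 3.3. All but countably many of its vertical sections are therefore single points, and $\delta\in\mathcal D$.

For existence, we use the standard weak compactness of rules with a compact action space: Le Cam (1955). Every sequence of rules has a subsequence converging to a rule, in the sense that $\iint\phi(z)\zeta(a)\,\delta(da\mid z)\,dz$ converges for all $\phi\in L^1(\mathbb R)$ and $\zeta\in C(\mathcal A)$.

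The loss is lower semicontinuous in $a$, so $R(\delta,\theta)$ is lower semicontinuous in $\delta$. The same is true of its supremum over $\Omega$ and, by Fatou's lemma, of its integral. Hence globally minimax rules exist, and one of them minimizes $\int_\Omega R\,d\theta$ among them.

Any such minimizer is efficient and has maximum risk $c^*\le M<1-\omega$. It therefore lies in $\mathcal D$, and in particular is nonrandomized. An equal mixture of two minimizers is again a minimizer, so the minimizer is unique almost everywhere. By symmetry it is odd. It is admissible, because any rule with no larger risk is also a minimizer. ∎

We next solve the problem for the densities (3.1) when $2e<d\le3e$. Put $r=d-2e$. For $F(-e)<c\le M$ and $\max\{-e,F^{-1}(1-c)\}<x\le\infty$, define
$$u_c(x)=F^{-1}\big(F(x)-1+c\big),\qquad q_c(x)=F(x+2e)-F\big(u_c(x)+2e\big).$$
Thus $[u_c(x),x]$ has probability $1-c$ under $P_0$ and probability $q_c(x)$ under $P_{-2e}$. The function $q_c$ is a reparametrization of the function $Q_c$ of Kamberova and Mintz.

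**Lemma 3.4** Let $f$ be given by (3.1), with $2e<d\le 3e$ and $F(-e)<c\le M$. The equation $(u_c(x)+e)(x+e)=p^2$ has a unique root $x_c$. The function $q_c$ decreases to the left of $x_c$ and increases to its right. Moreover, $x_c\ge F^{-1}(1-c/2)+2e$.

*Proof.* Differentiation gives
$$q_c'(x)=f(x)\big[\exp(-\lambda(x+e))-\exp(-\lambda(u_c(x)+e))\big].$$
By (3.2), this has the sign of $(u_c(x)+e)(x+e)-p^2$. The product is nonpositive until $u_c$ reaches $-e$. It then increases strictly to infinity, because $u_c(\infty)=F^{-1}(c)>-e$. This proves the first two claims.

For the last claim, take $\sigma=1$ and put $\xi=F^{-1}(1-c/2)$, $x=\xi+2e$ and $v=p^2/(x+e)-e$. We must show that $u_c(x)\le v$, or equivalently
$$F(v)-F(-\xi)\ge F(x)-F(\xi). \tag{3.7}$$
Since $N=3$, the system (2.1) gives $1-F(y_2+e)=M/2$ and $F(y_2-e)=M$. Hence $\xi\ge y_2+e$ and $F(\xi-2e)\ge c$. If $v\ge\xi-2e$, then $u_c(x)\le F^{-1}(c)\le v$, as required.

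If $v<\xi-2e$, then $\xi x>1+4e^2$. The angle $\Delta=\arctan x-\arctan\xi$ therefore satisfies
$$2\Delta<2\arctan\frac{e}{1+2e^2}\le\arctan\frac1e .$$
Since $v=(1-ex)/(x+e)$, we obtain $\arctan v+\arctan\xi=\arctan(1/e)-\Delta\ge\Delta$. So the interval $[-\xi,v]\subset[-\xi,\xi]$ is at least as long as $[\xi,x]$ in the variable $\phi=\arctan V$. The density of $\phi$ is nonincreasing in $|\phi|$, and (3.7) follows. ∎

**Theorem 3.2** Let $f$ be given by (3.1), and let $2e<d\le3e$. Then $c^*$ is the smallest $c\in(F(-e),M]$ for which some $x\in[x_c-r,x_c+r]$ satisfies
$$\max_{0\le t\le r}\big[q_c(x-t)+q_c(x+t)\big]\le c. \tag{3.8}$$
Take such an $x$ for $c=c^*$, and put $b=x+2e$ and $\psi(a)=a+e+u_c(b-a-e)$. The odd rule given for $z\ge0$ by
$$\delta^*(z)=\begin{cases}0,& 0\le z<\psi(0);\\ \psi^{-1}(z),&\psi(0)\le z<\psi(d-e);\\ d-e,&\psi(d-e)\le z\le b;\\ 0,& b<z\end{cases} \tag{3.9}$$
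is globally minimax.

*Proof. Upper bound.* Let $c$ and $x$ lie in the stated ranges and satisfy (3.8). For $0\le a<d-e$, Lemma 3.4 shows that
$$X=b-a-e>x-r\ge x_c-2e\ge F^{-1}(1-c/2).$$
Hence $|u_c(X)|<X$, and $\psi'(a)=1-f(X)/f(u_c(X))>0$. Also $\psi(0)\ge e+u_c(x_c)>0$ and $\psi(d-e)<b$. So (3.9) defines a rule.

For $e<\theta\le d$, this rule covers $\theta$ exactly when $Z\in[\psi(\theta-e),b]$, so its risk is $c$. For $0\le\theta<r$, the risk is $q_c(x-\theta)+q_c(x+\theta)\le c$. For $r\le\theta\le e$, we have $x+\theta\ge x_c$, and the risk is
$$q_c(x+\theta)\le q_c(\infty)<F(-e)<c.$$
The risk function is even, so $c^*\le c$.

*Lower bound.* Let $c=c^*\le M$, and let $\delta\in\mathcal D$ be the odd minimax rule of Theorem 3.1. By (1.1) and oddness,
$$\beta(e+t)\ge1-c,\qquad \alpha(e+t)+\alpha(e-t)=R(\delta,t)\le c,\qquad |t|<r. \tag{3.10}$$
If $c\le F(-e)$, the Neyman–Pearson lemma gives $\alpha(e)\ge F(-e)$, contradicting (3.10) at $t=0$. So $c>F(-e)$.

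Since $\delta$ is odd and lies in $\mathcal D$, each set $\{\delta>a\}$ with $a\ge0$ is, up to a null set, an interval in $[0,\infty)$. Its right endpoint $b(a)\in[z_0,\infty]$ is nonincreasing in $a$. Put $X(t)=b(e+t)-2e-t$. The first inequality in (3.10) shows that $X(t)$ lies in the domain of $q_c$ and that $\alpha(e+t)\ge q_c(X(t))$.

Choose $t_0\in[-r,r]$ such that $X(t)\ge x_c$ for $t<t_0$ and $X(t)\le x_c$ for $t>t_0$. Put $x=x_c+t_0$. Because $X(t)+t$ is nonincreasing,
$$X(t)\ge x-t\ge x_c\quad(t<t_0),\qquad X(t)\le x-t\le x_c\quad(t>t_0).$$
At $t=t_0$, the point $x-t$ minimizes $q_c$. Lemma 3.4 therefore gives $q_c(x-t)\le q_c(X(t))\le\alpha(e+t)$ for all $|t|<r$. Now (3.8) follows from (3.10) and continuity. ∎

**Example 3.1** Consider the standard Cauchy problem of Kamberova and Mintz, with $e=9.50998$ and $d=3e$. They obtained $0.0471512\le c^*\le0.0472782$ and $M=0.05$. With $C=\cot\pi c$, we have
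$$\cot\pi q_c(x)=2e-C+4e\,\frac{(e-C)x-1-eC}{1+x^2}.$$
Numerical evaluation of (3.8) gives $c^*\approx0.04722$ and $b\approx69.8$, with the maximum at $t=e$. Their rule returns to zero continuously and equalizes the risk except at finitely many points. The rule (3.9) returns to zero in a single jump, and its risk is below $c^*$ near $\theta=0$.

For standard Cauchy noise, $c^*$ can be bounded explicitly for every $d$. Here $p^2=1+e^2$. With $\operatorname{arccot}$ taking values in $(0,\pi)$, put
$$\varphi(B)=\operatorname{arccot}\frac{p^2-B^2}{2eB},\qquad \gamma(B)=\frac1\pi\operatorname{arccot}\frac{1-e^2-B^2}{2e},\qquad B>0.$$
The function $\varphi$ increases from $0$ to $\pi$. For real $n>1$, let $B_n$ be the unique root of $n\varphi(B)=2\arctan(p/B)$, and put
$$c(n)=1+\frac2\pi\arctan e-2\gamma(B_n).$$
Let $c_\infty=1-\frac2\pi\arctan e$, which is the risk of the untruncated estimate $Z$.

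**Theorem 3.3** For standard Cauchy noise and all $d>e>0$,
$$c(\lceil d/e\rceil)\le c^*\le c(d/e+1).$$
For fixed $e$, as $d\to\infty$,
$$c^*=c_\infty-\frac{\pi e}{d^2}+O(d^{-3}),\qquad M=c_\infty-\frac{\pi e}{2d^2}+O(d^{-3}).$$

*Proof.* For $|y|\le p$, let $S(y)=\{x:\lambda(x)>\lambda(y)\}$. This is a most powerful critical region for testing $-e$ against $e$. By (3.2), it equals $(y,p^2/y)$ for $y>0$, $(0,\infty)$ for $y=0$, and the complement of $[p^2/y,y]$ for $y<0$.

We have $f(p^2/y\pm e)\,p^2/y^2=f(y\pm e)$, an instance of the Möbius invariance of the Cauchy family: McCullagh (1996). It follows that $P_{\pm e}[S(y)]=2[F(p\mp e)-F(y\mp e)]$, and hence
$$P_e[S(y)]-P_{-e}[S(y')]=2\,[F(y'+e)-F(y-e)]-\frac2\pi\arctan e. \tag{3.11}$$

Write $B=B_n$ and $\varphi=\varphi(B)$. The function $Y(a)=B\tan(\varphi a/(2e))$ maps $[-ne,ne]$ onto $[-p,p]$. For $y=Y(\theta-e)$ and $y'=Y(\theta+e)$, the subtraction formula for the tangent gives $(B^2+yy')/(y'-y)=(p^2-B^2)/(2e)$. Consequently
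$$\cot\big(\pi[F(y'+e)-F(y-e)]\big)=\frac{1+(y'+e)(y-e)}{y'-y+2e}=\frac{1-e^2-B^2}{2e}. \tag{3.12}$$
So the difference (3.11) equals $1-c(n)$ whenever $|\theta|\le(n-1)e$.

For the lower bound, take $n=N$. Let $\bar\alpha_k$ and $\bar\beta_k$ be the size and power of $S(Y((2k-N)e))$. Then $\bar\beta_0=1$, $\bar\alpha_N=0$ and $\bar\beta_k-\bar\alpha_{k+1}=1-c(N)$, and every rule satisfies (2.3). Step 1 in the proof of Theorem 2.1 gives $c^*\ge c(N)$.

For the upper bound, take $n=d/e+1$. We claim that the sets $a+S(Y(a))$ decrease with $a$. The endpoint $a+Y(a)$ increases. The endpoint $a+p^2/Y(a)$ decreases on each side of $0$, because $|Y|\le p$ and $\sin\varphi\ge2eB/(p^2+B^2)$ give
$$\frac{p^2Y'}{Y^2}=\frac{\varphi\,p^2(B^2+Y^2)}{2eB\,Y^2}\ge\frac{\varphi\,(p^2+B^2)}{2eB}\ge\frac{\varphi}{\sin\varphi}>1.$$
The sets contain $(0,\infty)$ for $a<0$ and are contained in it for $a>0$, so the claim holds. Thus there is a nonrandomized rule with $\{\delta>a\}=a+S(Y(a))$ for $-(d-e)\le a<d-e$. Below that range $\beta(a)=1$, and above it $\alpha(a)=0$. Hence (1.1) holds with $c=c(n)$.

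Finally, $\varphi(B)=2eB/p^2+O(B^3)$ and $\gamma(B)=1-c_\infty+2eB^2/(\pi p^4)+O(B^4)$. Therefore $B_n=\pi p^2/(2en)+O(n^{-2})$ and
$$c(n)=c_\infty-\frac{\pi}{en^2}+O(n^{-3}),$$
which gives the expansion of $c^*$. If $B$ is chosen instead so that $N\varphi(B)=\pi$, then (3.12) shows that $y_k=Y((2k-N)e)$ solves (2.1) with $M=1-\gamma(B)$. This gives the expansion of $M$. ∎

Corrections of order $d^{-2}$ are familiar from the bounded normal mean under quadratic loss: Bickel (1981). In the present problem, the best monotone rule recovers asymptotically only half of the improvement that the bound on $\theta$ makes possible.

## 4 Conclusions

For a continuous positive density, the risk equation (2.1) supplies both the best monotone rule and a test of its global optimality. The rule is globally minimax exactly when the likelihood ratio satisfies the crossing condition at its $\lceil d/e\rceil-1$ thresholds. Some distributions that are not $2e$-MLR pass this test for every $d$. Student distributions fail it as soon as $d>2e$.

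For Student noise with $\nu\ge1$, the failure of monotonicity has a fixed form. Every admissible minimax rule is nonrandomized, is nondecreasing between the explicit points $\pm z_0$, and is nonincreasing on each tail. For $2e<d\le3e$, a single jump suffices on each tail, and (3.8)–(3.9) give the exact solution.

Two questions remain open. For $d>3e$, we have determined the shape of the admissible minimax rules but not a formula for them; in the Cauchy case, Theorem 3.3 bounds their risk. For $\nu<1$, the proof of Lemma 3.1 does not apply, and we do not know whether the same shape persists.
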